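# Minimax-Optimal Communication for Federated Categorical Distributional Policy Evaluation with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated distributional policy evaluation estimates return distributions from data held by many clients. The existing finite-sample guarantee for linear categorical models requires identical clients and independent samples, has an unspecified leading constant, and uses messages that grow with the number of atoms $K$. We remove these restrictions and determine how much communication the problem needs. Our method, FedRC-DistTD, allows $N$ heterogeneous clients with $n$ Markovian samples each. It uses $O(\log\log N)$ rounds and $b$ uploaded bits per client, whatever $K$ is. Its error bound has the centralized variance, with constant one, as its leading term. For fixed problem constants, $b\gtrsim\log^2(Nn)$ and $K\gtrsim\sqrt{Nn}$, we prove that the minimax squared Cramér error over all interactive protocols is
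$$\Theta\!\left(\frac1{Nn}+\frac1{N^2b^2}+\frac{\min\{\zeta,1/b\}}{Nb}\right),$$
where $\zeta$ measures heterogeneity. The method attains this rate without knowing $\zeta$. Linear speedup therefore costs $\Theta(\sqrt{n/N}+\min\{\zeta n,\sqrt n\})$ bits per client, up to an additive $\log^2(Nn)$.

## 1 Introduction

Distributional reinforcement learning models the whole law of the return, which is what risk-sensitive decisions depend on (Bellemare et al., 2017). With linear features and $K+1$ atoms, this law can be learned from about as many samples as its mean (Peng et al., 2025; Jin et al., 2025). When the samples belong to different clients, communication becomes a second resource.

Anonymous (2026) gave the first federated analysis of this model. Their method, FedVR-DistTD, runs $R$ rounds with $B$ control samples and $E$ local steps per round, so each client uses $n=R(B+E)$ samples. Their Theorem 1 and Corollary 1 bound the squared Cramér error of the tail average by
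$$C_E\,\frac{\iota_K\operatorname{Tr}(\widetilde\Sigma_e)}{NRB}+\text{a transient term}.\tag{1.1}$$
Here $\iota_K$ is the atom spacing, $\widetilde\Sigma_e$ is a noise covariance, and $C_E$ is only asserted to be finite. The clients must be identical, the samples must be independent, and several contraction conditions are assumed. Each client uploads $2RdK$ real numbers, where $d$ is the feature dimension. Heterogeneity and Markovian sampling are left open. This leads to our question.

*How many bits must heterogeneous clients send for the server to learn the return distribution as accurately as if it held all their trajectories?*

Three difficulties stand in the way.

(1) The projected fixed point is a signed measure, with no evident bound on its total variation. Arguments for compressing monotone distribution functions do not apply to it. We compress a monotone statistic of the rewards instead, and must show that the fixed point is stable in this statistic uniformly in $K$.

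(2) A client's message carries the server's current error, the client's heterogeneity, and sampling noise. These are spread differently across scales, and one quantizer must handle all three without losing a logarithm.

(3) Summing random rewards smooths the return distribution. A sharp lower bound needs a stationary instance in which fine details of the reward law survive.

Our contributions are as follows.

- We introduce FedRC-DistTD, a residual-compressed method. Theorem 1 replaces (1.1) by a bound whose leading term has constant one and uses all $Nn$ samples. It covers arbitrary heterogeneity and Markovian data, and assumes no contraction conditions.
- We bound the additional error caused by a budget of $b$ bits, uniformly in $K$. Neither realizability nor positivity of the fixed point is assumed.
- We prove a lower bound for all interactive protocols that matches in $N,n,b,\zeta$ with no logarithmic gap. It shows that distributions can cost polynomially many bits where expected returns cost logarithmically many.

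## 2 Related Work

**Federated policy evaluation.** For expected returns, linear speedup is known under Markovian sampling (Khodadadian et al., 2022) and under heterogeneity (Wang et al., 2024; Mangold et al., 2024). One-shot averaging suffices for identical clients (Liu & Olshevsky, 2023). For distributions, Millard et al. (2026) study the stability of federated quantile critics. The closest work is Anonymous (2026), which does not consider bit budgets.

**Distributional TD with linear categorical approximation.** We use the Cramér geometry of Rowland et al. (2018) and the linear system of Peng et al. (2025). Jin et al. (2025) obtain centralized instance-dependent rates up to constant factors. Our server solves an estimated equation directly, as in least-squares TD (Bradtke & Barto, 1996) and the tabular method of Rowland et al. (2024). Farahmand (2019) and Cai et al. (2026) study the Bellman equation through characteristic functions. We use that viewpoint to control the aliasing caused by the categorical projection.

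**Estimation under communication constraints.** Unbiased rounding with variable-length codes appears in Alistarh et al. (2017) and Suresh et al. (2017). Compressing differences from a learned reference appears in Mishchenko et al. (2019). Vardhan & Mazumdar (2026) give finite-dimensional compressors whose error depends on client dissimilarity.

The two extremes of our rate have analogues outside reinforcement learning. The term $(Nb)^{-2}$ reflects the $1/\varepsilon$ entropy of monotone functions (Birman & Solomjak, 1967), and a similar regime occurs in homogeneous Sobolev estimation (Yuan et al., 2025). For arbitrary heterogeneity, our rate has the $\sqrt N/\varepsilon$ scaling of distributed quantile summaries (Huang et al., 2011; Huang & Yi, 2014). Our lower bound uses the Fisher-information method of Barnes et al. (2020). To our knowledge, the sharp dependence on $\zeta$ and the bit complexity of the projected Bellman fixed point are new.

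Table 1: Guarantees for linear categorical policy evaluation, with problem constants fixed.

| Work | Setting | Upload per client | Squared error |
|---|---|---|---|
| Peng et al. (2025); Jin et al. (2025) | Centralized, i.i.d. or Markov | – | $\widetilde O(1/n)$ |
| Anonymous (2026) | Identical clients, i.i.d. | $2RdK$ reals | $O(C_E/(NRB))$ |
| **Theorem 1** | Heterogeneous, Markov | $b$ bits | $(1+o(1))\sigma^2/(Nn)$ if $b\gg b_\star+\log^2(Nn)$ |
| **Theorem 2** | Any interactive protocol | $b$ bits | $\gg 1/(Nn)$ in the worst case if $b\ll b_\star$ |

Here $b_\star=\sqrt{n/N}+\min\{\zeta n,\sqrt n\}$, and $\sigma^2$ is defined in (3.2).

## 3 Preliminaries and Problem Setup

Throughout, $\lesssim$ hides universal constants only, $\log$ is natural, and $\log_+=\max\{\log,0\}$.

### 3.1 Markov Decision Processes and Fixed Policy

The clients share a state space and a discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. Under the fixed policy, client $i$ has a kernel $P_i(d\omega,ds'\mid s)$ for the reward $\omega\in[0,1]$ and the next state. Let $\mu_i$ be its stationary distribution, and put $\mu=N^{-1}\sum_i\mu_i$.

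### 3.2 Linear Categorical Distributional Representation

The atoms are $0,\iota,\dots,K\iota$, where $\iota=\iota_K=H/K$. Let $\upsilon$ be the uniform law on them. We identify $\theta=(\theta^{(0)},\dots,\theta^{(K-1)})\in\mathbb R^{dK}$ with the $\mathbb R^d$-valued measure of mass zero on the atoms whose cumulative sums are the $\theta^{(k)}$. The linear categorical model is
$$\eta_\theta(s)=\upsilon+\phi(s)^\top\theta .$$

For a measure $m$ of mass zero, let $|m|$ be the $L^2$ norm of its cumulative function. Thus $|\theta|^2=\iota\sum_k\|\theta^{(k)}\|_2^2$. Similarly, put $|\theta|_\Sigma^2=\iota\sum_k\|\theta^{(k)}\|_\Sigma^2$. With $\Sigma_\phi=\mathbb E_\mu[\phi\phi^\top]$, the $\mu$-weighted Cramér distance is
$$\ell_{2,\mu}(\eta_\theta,\eta_{\theta'})=|\theta-\theta'|_{\Sigma_\phi}.$$

Let $G_\omega$ push a measure forward by $z\mapsto\omega+\gamma z$ and then apply the categorical projection. This projection splits each point mass between its two neighboring atoms and preserves its mean. Equivalently, it averages the cumulative function over each grid cell. Hence $|G_\omega m|\le\sqrt\gamma\,|m|$ whenever $m$ has mass zero.

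For a sample $\xi=(s,\omega,s')$, the linear categorical TD direction is
$$h(\theta;\xi)=\phi(s)\big(\eta_\theta(s)-G_\omega\eta_\theta(s')\big).\tag{3.1}$$
It is affine in $\theta$. Its linear part $A(\xi)$ has norm at most $2$ when $\|\phi\|_2\le1$.

### 3.3 Federated Problem Setting

**Assumption 1 (Sampling and features).** The clients are independent. Client $i$ observes a stationary sequence $\xi_{i,1},\dots,\xi_{i,n}$ with marginal law $\mu_i(ds)P_i(d\omega,ds'\mid s)$. For some $\tau\ge1$ and all $t,g\ge1$, the joint law of $\xi_{i,\le t}$ and $\xi_{i,\ge t+g}$ is within $2^{1-g/\tau}$ of the product law in total variation. The features satisfy $\|\phi(s)\|_2\le1$ and $\Sigma_\phi\succeq\lambda I$ with $\lambda>0$.

Independent sampling has $\tau=1$. A stationary trajectory of a uniformly ergodic chain has $\tau$ of the order of its mixing time. Only the pooled feature covariance needs to be invertible.

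The target $\theta^\star$ is the root of $N^{-1}\sum_i\mathbb E\,h(\theta;\xi_{i,1})$. It is the projected Bellman fixed point of the pooled sampling law. For identical clients it is the target of Anonymous (2026). Define
$$\bar A=\frac1N\sum_i\mathbb E A(\xi_{i,1}),\qquad \bar e=\frac1{Nn}\sum_{i,t}h(\theta^\star;\xi_{i,t}),\qquad \sigma^2=Nn\,\mathbb E|\bar A^{-1}\bar e|_{\Sigma_\phi}^2.\tag{3.2}$$
For identical clients and independent samples, this is the usual centralized asymptotic variance
$$\sigma^2=\iota\operatorname{Tr}\big[(I_K\otimes\Sigma_\phi)\,\bar A^{-1}\operatorname{Cov}(h(\theta^\star;\xi))\,\bar A^{-\top}\big].$$

In a *protocol*, clients send bits one at a time. The transcript and shared randomness determine who speaks next and when to stop. Each bit may also depend on the speaker's data. The output is a function of the transcript and the randomness, and server broadcasts are free. The protocol has *budget $b$* if, on every instance, the expected total number of client bits is at most $Nb$.

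## 4 FedRC-DistTD

### 4.1 A Statistic That Does Not Depend on the Atoms

Let $\chi(\xi)=(\phi(s),1,\phi(s'))\in\mathbb R^{2d+1}$ and $D=(2d+1)^2$. Client $i$ forms
$$W_i(u)=\frac1n\sum_{t=1}^n\chi(\xi_{i,t})\chi(\xi_{i,t})^\top\mathbf 1\{\omega_{i,t}\le u\},\qquad u\in[0,2].$$
We regard $W_i$ as an element of $\mathcal H=L^2([0,2];\mathbb R^D)$, with norm $\|\cdot\|$. Including the interval $[1,2]$ makes this norm control the total $W_i(1)$. Put $\bar W=N^{-1}\sum_iW_i$. The clients have *heterogeneity at most $\zeta$* if
$$\frac1N\sum_i\|\mathbb EW_i-\mathbb E\bar W\|^2\le\zeta^2 .$$
Identical clients have $\zeta=0$, and $\zeta=3\sqrt2$ is valid for every instance.

Let $\mathcal W\subset\mathcal H$ consist of the cumulative functions of positive semidefinite matrix measures on $[0,1]$ with $\operatorname{Tr}W(1)\le3$ and $W_{22}(1)=1$. Double subscripts refer to the three blocks of $\chi$. Write $\Sigma_W=W_{11}(1)$ and $\Sigma'_W=W_{33}(1)$, and define
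$$h_W(\theta)=\Sigma_W\theta-\int dW_{13}(\omega)\,G_\omega\theta-\int dW_{12}(\omega)\,(G_\omega\upsilon-\upsilon).\tag{4.1}$$
This expression is linear in $W$, and $h_{\bar W}$ is the average of (3.1) over all samples. Let $A_W$ be its linear part in $\theta$.

With $t_\star=\lceil4H\log(eNn)\rceil$, define the convex set
$$\mathcal V=\{W\in\mathcal W:\ \Sigma_W\succeq\tfrac\lambda2I,\ \ \Sigma_W'\preceq(1+1/t_\star)\Sigma_W\}.$$
For $W\in\mathcal V$, the map $h_W$ has a unique root $\theta(W)$ (Appendix A.1). By stationarity, $\mathbb E\bar W\in\mathcal V$, and $\theta^\star=\theta(\mathbb E\bar W)$.

### 4.2 Federated Residual-Compressed Update

Expand each matrix entry in the orthonormal Haar basis of $L^2[0,2]$. Level $0$ is the constant function, and level $j\ge1$ has $2^{j-1}$ wavelets. Let $X_{[j]}$ be the vector of level-$j$ coefficients of $X\in\mathcal H$; it has at most $D2^j$ entries. Put $J=\lceil2\log_2(2Nn)\rceil$. Let $\mathcal H_J$ be the span of levels $0,\dots,J$, with orthogonal projection $\Pi_J$.

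For $X\in\mathcal H_J$ and $k>0$, the quantizer $Q_k$ has three steps.

1. **Scales.** For each $j\le J$, send the least power of two $a_j\ge\max\{\|X_{[j]}\|_2,2^{-J}\}$. Both sides compute
$$\widehat\Psi=\sum_{j\le J}2^{-j/2}\log(1+2^ja_j),\qquad p=\min\{\widehat\Psi/k,\ k^{-3/2}\},$$
$$s_j=\min\{2^{-j/2},2^{j/2}a_j\},\qquad w_j=\frac{s_j}{2^jp}.$$
2. **Rounding.** For each coefficient $X_c$, draw a fresh shared $U_c\sim\mathrm{Unif}(0,1)$. Set
$$y_c=\sqrt D\,|X_c|/p,\qquad Z_c=\operatorname{sign}(X_c)\lceil y_c-U_c\rceil,\qquad Q_k(X)_c=pZ_c/\sqrt D.$$
3. **Coding.** For $c$ at level $j$, put $\alpha_c=\frac12\min\{1,w_j/U_c\}^2$. Give probability $1-\alpha_c$ to $0$, and probability $\alpha_c/(2|z|(|z|+1))$ to each integer $z\neq0$. Send $(Z_c)_c$ using a Shannon prefix code for the product of these laws.

The code exploits the fact that nonzero values occur mostly where $U_c$ is small. This saves the logarithmic cost of naming their positions.

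> **Algorithm 1: FedRC-DistTD**
>
> Set $R=\lceil\log_2\log_2(4N)\rceil$, $k=b/(C_1D)$, $k_r=2^{r-R}k$ and $V^0=0$, where $C_1$ is a large universal constant.
>
> For $r=1,\dots,R$:
> 1. The server broadcasts $V^{r-1}$.
> 2. Client $i$ uploads $Q_i^r=Q_{k_r}(\Pi_JW_i-V^{r-1})$.
> 3. The server projects $V^{r-1}+N^{-1}\sum_iQ_i^r$ onto $\mathcal W\cap\mathcal H_J$ to obtain $V^r$.
>
> Project $V^R$ onto $\mathcal V\cap\mathcal H_J$ to obtain $\widehat W$. Return $\hat\theta=\theta(\widehat W)$.

Only the last line involves $K$, and neither $\zeta$ nor $\tau$ is an input. Each $V^r$ is determined by the uploaded bits and the shared randomness, so the broadcasts can simply relay those bits.

## 5 Convergence Analysis

### 5.1 Compression Ingredients

For $X\in\mathcal H$, define $\Psi(X)=\sum_{j\le J}2^{-j/2}\log(1+2^j\|X_{[j]}\|_2)$.

**Lemma 1 (Quantizer).** *Let $X$ be a difference of two elements of $(\mathcal W\cap\mathcal H_J)\cup\{0\}$. The message for $Q_k(X)$ has expected length $\lesssim Dk+J\log J$. Moreover,*
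$$\mathbb EQ_k(X)=X,\qquad \mathbb E\|Q_k(X)-X\|^2\lesssim\frac1k\min\Big\{\frac1k,\ \Psi(X)^2+2^{-J}\Big\}.$$

The proof is in Appendix B.2. A better reference makes the next message more accurate, and this is what drives the iteration.

### 5.2 Global Convergence

Put $L=H^{7/2}\lambda^{-3/2}$ and
$$\varepsilon_b^2=\frac D{Nb}\left[\frac D{Nb}+\min\Big\{\zeta,\frac Db\Big\}+\frac{\tau\log^2(eNn)}n\right].$$

**Proposition 1 (Stability, uniformly in $K$).** *For all $K\ge1$ and $W,W'\in\mathcal V$,*
$$|\theta(W)-\theta(W')|\lesssim L\Big(\|W-W'\|+\frac1{Nn}\Big).$$

**Proposition 2 (Recovery of the pooled statistic).** *There is a universal constant $C_0\ge1$ with the following property. Under Assumption 1, if $b\ge C_0\log^2(eNn)$, then Algorithm 1 has budget $b$ and $\mathbb E\|V^R-\Pi_J\bar W\|^2\lesssim\varepsilon_b^2$.*

These are proved in Appendices A and B. Appendix C combines them into the main upper bound.

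**Theorem 1 (Centralized accuracy under a bit budget).** *Suppose Assumption 1 holds, the heterogeneity is at most $\zeta$, and $b\ge C_0\log^2(eNn)$. For every $K\ge1$, Algorithm 1 satisfies*
$$\Big(\mathbb E\,\ell_{2,\mu}^2(\eta_{\hat\theta},\eta_{\theta^\star})\Big)^{1/2}\le\frac{\sigma}{\sqrt{Nn}}+CL\left[\varepsilon_b+\frac{\tau\log^2(eNn)}{\lambda Nn}\right],$$
*where $C$ is universal. In addition, $\sigma\lesssim L\sqrt\tau$.*

**Remark 1.** Fix $d,\gamma,\lambda,\tau$ and let $Nn\to\infty$, with $\sigma$ bounded away from zero. If $b/(b_\star+\log^2(eNn))\to\infty$, the squared error is at most $(1+o(1))\sigma^2/(Nn)$.

For example, with identical clients and $N\ge n$, a budget of order $\log^3(Nn)$ bits suffices for every $K$. Compared with (1.1), the factor $C_E$ becomes one, and $RB$ becomes the full sample size $n$. The matrix $\widetilde\Sigma_e$ is defined in an appendix that was not available to us. For this comparison we read $\iota_K\operatorname{Tr}\widetilde\Sigma_e$ as $\sigma^2$, as suggested by their Equation (5.4). None of our proofs uses this reading.

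## 6 A Matching Lower Bound

Fix $\gamma\in(0,1)$, $d\ge3$, $\lambda\in(0,1/6]$ and $\tau\ge1$. Consider all instances that satisfy Assumption 1 with at most $d$ features and heterogeneity at most $\zeta$. Let $\mathfrak R$ be the infimum, over protocols with budget $b$, of the worst-case value of $\mathbb E\,\ell_{2,\mu}^2(\hat\eta,\eta_{\theta^\star})$ on this class.

**Theorem 2 (Lower bound for interactive protocols).** *There is $c_\gamma>0$, depending only on $\gamma$, such that for all $N,n,b\ge1$, $\zeta\ge0$ and $K\ge16H^2\sqrt{Nn}$,*
$$\mathfrak R\ge c_\gamma\left(\frac1{Nn}+\frac1{N^2b^2}+\frac{\min\{\zeta,1/b\}}{Nb}\right).$$
*Irreducible six-state chains with three features and independent samples suffice.*

The proof is in Appendix D.

**Corollary 1 (Minimax rate and bit complexity).** *Let $b\ge C_0\log^2(eNn)$ and $K\ge16H^2\sqrt{Nn}$. Up to factors depending only on $d,\gamma,\lambda,\tau$,*
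$$\mathfrak R\asymp\frac1{Nn}+\frac1{N^2b^2}+\frac{\min\{\zeta,1/b\}}{Nb}.$$
*In this range, $\mathfrak R=O(1/(Nn))$ if and only if $b=\Omega\big(\sqrt{n/N}+\min\{\zeta n,\sqrt n\}\big)$.*

*Proof.* The last summand of $\varepsilon_b^2$ is $O(1/(Nn))$ by the condition on $b$. So is the square of the last term in Theorem 1. The remaining terms match Theorem 2. Comparing each with $1/(Nn)$ gives the threshold. ∎

**Remark 2.** The condition on $K$ is mild. A point mass halfway between two atoms has squared discretization error $\iota/4$. Making this error $O(1/(Nn))$ already requires $K$ of order $Nn$.

For expected returns, $O(d^2\log(eNn))$ bits per client transmit the least-squares TD equations to entrywise precision $1/(Nn)$, under any heterogeneity. Corollary 1 therefore separates distributions from means in communication, although their sample complexities agree.

## 7 Conclusion

Federated linear categorical policy evaluation can reach centralized accuracy with heterogeneous Markovian clients, using messages that do not depend on the number of atoms. We determined the minimax trade-off between clients, samples, bits and heterogeneity for budgets above $\log^2(Nn)$.

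We do not claim that the compression terms are sharp in $d$, $H$, $\lambda$ or $\tau$. The method counts bits in expectation, assumes stationary data, and has the server compute convex projections and solve a linear system. Partial participation and the least possible number of rounds are not settled here.

## References

- D. Alistarh, D. Grubic, J. Li, R. Tomioka, M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. NeurIPS, 2017.
- Anonymous. Provably variance-reduced federated categorical distributional TD learning with linear function approximation. Submitted to ICLR 2027, 2026.
- L. P. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.
- M. G. Bellemare, W. Dabney, R. Munos. A distributional perspective on reinforcement learning. ICML, 2017.
- M. Birman, M. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. Mat. Sbornik, 1967.
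- S. Bradtke, A. Barto. Linear least-squares algorithms for temporal difference learning. Machine Learning, 1996.
- Z. Cai, Z. Wei, H. Zhong. Spectral distributional reinforcement learning: A statistical analysis. arXiv:2612.26577, 2026.
- A. Farahmand. Value function in frequency domain and the characteristic value iteration algorithm. NeurIPS, 2019.
- R. Gill, B. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. Bernoulli, 1995.
- Z. Huang, L. Wang, K. Yi, Y. Liu. Sampling based algorithms for quantile computation in sensor networks. SIGMOD, 2011.
- Z. Huang, K. Yi. The communication complexity of distributed ε-approximations. FOCS, 2014.
- K. Jin, Y. Peng, J. Yang, Z. Zhang. Accelerated distributional temporal difference learning with linear function approximation. arXiv:2511.12688, 2025.
- S. Khodadadian, P. Sharma, G. Joshi, S. T. Maguluri. Federated reinforcement learning: Linear speedup under Markovian sampling. ICML, 2022.
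- R. Liu, A. Olshevsky. Distributed TD(0) with almost no communication. arXiv:2305.16246, 2023.
- P. Mangold et al. SCAFFLSA: Taming heterogeneity in federated linear stochastic approximation and TD learning. NeurIPS, 2024.
- D. Millard, C. Alm, R. Ali, P. Shi, A. Baheri. Federated distributional reinforcement learning with distributional critic regularization. arXiv:2603.17820, 2026.
- K. Mishchenko, E. Gorbunov, M. Takáč, P. Richtárik. Distributed learning with compressed gradient differences. arXiv:1901.09269, 2019.
- Y. Peng, K. Jin, L. Zhang, Z. Zhang. A finite sample analysis of distributional TD learning with linear function approximation. NeurIPS, 2025.
- M. Rowland, M. G. Bellemare, W. Dabney, R. Munos, Y. W. Teh. An analysis of categorical distributional reinforcement learning. AISTATS, 2018.
- M. Rowland et al. Near-minimax-optimal distributional reinforcement learning with a generative model. NeurIPS, 2024.
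- A. T. Suresh, F. Yu, S. Kumar, H. B. McMahan. Distributed mean estimation with limited communication. ICML, 2017.
- H. Vardhan, A. Mazumdar. Collaborative compressors in distributed mean estimation with limited communication budget. arXiv:2601.18950, 2026.
- H. Wang, A. Mitra, H. Hassani, G. Pappas, J. Anderson. Federated TD learning with linear function approximation under environmental heterogeneity. TMLR, 2024.
- D. Yuan, T. Guo, Z. Huang. Distributed nonparametric estimation: From sparse to dense samples per terminal. arXiv:2501.07879, 2025.

## Appendix A: Stability of the Fixed Point

### A.1 Contraction

Every $W\in\mathcal W$ can be written as
$$W(u)=\mathbb E[\chi\chi^\top\mathbf 1\{\omega\le u\}]\tag{A.1}$$
for some random $\omega\in[0,1]$ and $\chi=(\chi_1,\chi_2,\chi_3)$, with $\mathbb E\|\chi\|_2^2\le3$ and $\mathbb E\chi_2^2=1$. To see this, draw $\omega$ from the normalized trace measure. Then draw a centered Gaussian $\chi$ whose covariance is the density of $dW$ with respect to the law of $\omega$.

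Fix $W\in\mathcal V$. Write $\Sigma=\Sigma_W$ and $\rho=(1+1/t_\star)^{1/2}$. Then $h_W(\theta)=\Sigma(\theta-\Phi\theta)$, where
$$\Phi\theta=\Sigma^{-1}\mathbb E\big[\chi_1\big(\chi_3^\top G_\omega\theta+\chi_2(G_\omega\upsilon-\upsilon)\big)\big].$$
Linear regression on $\chi_1$ is an orthogonal projection. Hence, for real or complex $Y$,
$$\|\Sigma^{-1}\mathbb E[\chi_1Y]\|_\Sigma^2\le\mathbb E|Y|^2.\tag{A.2}$$
Apply this to cumulative functions and integrate. This gives $|\Phi0|_\Sigma\le\sqrt H$ and
$$|\Phi\theta-\Phi\theta'|_\Sigma\le\sqrt\gamma\,|\theta-\theta'|_{\Sigma'_W}\le\sqrt\gamma\rho\,|\theta-\theta'|_\Sigma.$$

Since $t_\star\ge4H$, we have $\sqrt\gamma\rho\le e^{-3/(8H)}\le1-1/(4H)$. So $\theta(W)$ exists and is unique. The iterates $\theta_t=\Phi^t0$, with $\theta_\infty=\theta(W)$, satisfy
$$|\theta_{t'}-\theta_t|_\Sigma\le4H^{3/2}e^{-t/(4H)},\qquad 0\le t\le t'\le\infty.\tag{A.3}$$
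The contraction also gives $\langle\theta,A_W\theta\rangle\ge|\theta|_\Sigma^2/(4H)$ in the inner product of $|\cdot|$. Consequently, for all $t\le\infty$,
$$\|A_W^{-1}\|\le8H/\lambda,\qquad\|A_W\|\lesssim1,\qquad|\theta_t|\le6H^{3/2}\lambda^{-1/2}.\tag{A.4}$$

### A.2 A Fourier Bound

For a measure $m$ with mass $m_k$ at $k\iota$, let $\mathcal Fm(x)=\sum_km_ke^{2\pi\mathrm ikx}$. This function has period one.

**Lemma 2.** *For $t\le t_\star$, we have $\sup_x\|\mathcal F\theta_t(x)\|_\Sigma\lesssim H^{5/2}$.*

*Proof.* **Step 1: the projection averages over frequencies.** Let $\kappa(x)=(\sin(\pi x)/(\pi x))^2$, the Fourier transform of $(1-|y|)_+$. The continuous periodic function $y\mapsto\sum_{k\in\mathbb Z}(1-|y-k|)_+e^{2\pi\mathrm i(k-y)x}$ has the summable Fourier coefficients $\kappa(x+j)$. Hence
$$\sum_k(1-|y-k|)_+e^{2\pi\mathrm ikx}=\sum_{j\in\mathbb Z}\kappa(x+j)e^{2\pi\mathrm i(x+j)y}.$$
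Taking $y=0$ shows that $\sum_j\kappa(x+j)=1$. Taking $y=\omega/\iota+\gamma l$ and summing against $m_l$ gives
$$\mathcal F(G_\omega m)(x)=\sum_j\kappa(x+j)\,e^{2\pi\mathrm i(x+j)\omega/\iota}\,\mathcal Fm(\gamma(x+j)).$$

Define $\mathcal Kf(x)=\sum_j\kappa(x+j)f(\gamma(x+j))$. This operator on periodic functions is positive and preserves constants. Let $g$ be the periodic function equal to $\min\{1,1/(2K|x|)\}$ on $[-\frac12,\frac12]$. The formula for a geometric sum gives $|\mathcal F\upsilon|\le g$.

Put $f_t(x)=\|\mathcal F\theta_t(x)\|_\Sigma$. By (A.2) and Minkowski's inequality,
$$f_{t+1}\le\rho\,\mathcal Kf_t+\mathcal Kg+g.\tag{A.5}$$

**Step 2: low frequencies.** Summation by parts gives $\mathcal F\theta(x)=(1-e^{2\pi\mathrm ix})\sum_k\theta^{(k)}e^{2\pi\mathrm ikx}$. By Cauchy–Schwarz,
$$\|\mathcal F\theta(x)\|_\Sigma\le2\pi|x|KH^{-1/2}|\theta|_\Sigma.\tag{A.6}$$
With (A.3), this gives $f_t(x)\le8\pi H$ for $|x|\le1/K$.

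**Step 3: induction.** Let $c_2=4H+1$, $c_1=8\pi H+c_2$ and $c_3=12H^{3/2}/K$. We claim that
$$f_t\le\rho^t(c_1-c_2g+tc_3).\tag{A.7}$$
This holds for $t=0$. By Step 2 it holds for every $t$ when $|x|\le1/K$. For $1/K<|x|\le\frac12$, inequality (A.5) reduces the induction step to
$$(4H+2)g(x)\le4H\,\mathcal Kg(x)+c_3.$$

If $|x|>1/(4\sqrt H)$, then $g(x)\le2\sqrt H/K$, and the left side is at most $c_3$.

Otherwise, $\kappa(x)\ge1-\pi^2x^2/3\ge1-1/(4H)$. Since $g(x)\le\frac12$, we also have $g(\gamma x)\ge\min\{2,1/\gamma\}g(x)\ge(1+1/H)g(x)$. Therefore
$$\mathcal Kg(x)\ge\kappa(x)g(\gamma x)\ge\Big(1+\frac1{2H}\Big)g(x).$$
This proves (A.7).

**Step 4: conclusion.** Let $t_0=\lceil4H\log K\rceil$. Then $t_0c_3\lesssim H^{5/2}$, and $\rho^t\le\sqrt e$ for $t\le t_\star$. So (A.7) proves the lemma for $t\le\min\{t_0,t_\star\}$. For $t_0<t\le t_\star$, inequalities (A.3) and (A.6) give $f_t\le f_{t_0}+4\pi H$. ∎

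### A.3 Proof of Proposition 1

Let $\Delta=W'-W$, and let $\vartheta=\theta_{t_\star}$ be the iterate built from $W$. Decompose $d\Delta=\Delta(1)\delta_1+\Delta^\circ$. The measure $\Delta^\circ$ has mass zero and cumulative function $\Delta\mathbf 1_{[0,1)}$. We bound the contribution of each part to $h_{W'}(\vartheta)-h_W(\vartheta)$, using linearity of (4.1).

The part $\Delta(1)\delta_1$ contributes at most $\|\Delta(1)\|_F(2|\vartheta|+\sqrt H)$. Note that $\|\Delta(1)\|_F\le\|\Delta\|$.

Up to sign, the part $\Delta^\circ$ contributes the categorical projection of
$$\Delta^\circ_{13}*\gamma_\#\vartheta+\Delta^\circ_{12}*\gamma_\#\upsilon,$$
where $\gamma_\#$ is the pushforward by $z\mapsto\gamma z$. The cumulative function of each convolution is the cumulative function of its first factor convolved with its second factor. The projection does not increase $|\cdot|$. By Plancherel's theorem, this contribution is at most $\|\Delta\|\,(1+\sup_x\|\mathcal F\vartheta(x)\|_2)$.

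Lemma 2 and (A.4) now give
$$|h_{W'}(\vartheta)-h_W(\vartheta)|\lesssim H^{5/2}\lambda^{-1/2}\|\Delta\|.$$
By (A.3) and (A.4), both $|\vartheta-\theta(W)|$ and $|h_W(\vartheta)|$ are $\lesssim H^{3/2}\lambda^{-1/2}/(Nn)$. Finally, $\theta(W')-\vartheta=-A_{W'}^{-1}h_{W'}(\vartheta)$ and $\|A_{W'}^{-1}\|\le8H/\lambda$. Combining these bounds proves the proposition. ∎

## Appendix B: Compression and Aggregation

### B.1 Haar Coefficients and Sample Moments

A step function $\mathbf 1\{\omega\le\cdot\}$ has at most one nonzero Haar coefficient at level $j$, of magnitude at most $\sqrt2\,2^{-j/2}$. By (A.1), every $W\in\mathcal W$ therefore satisfies
$$\|W_{[j]}\|_2\le5\cdot2^{-j/2},\qquad\|W_{[j]}\|_1\le5\sqrt D\,2^{-j/2},\qquad\|W-\Pi_JW\|\lesssim\frac1{Nn}.\tag{B.1}$$
The map $\Pi_J$ averages over dyadic cells. It preserves positivity and monotonicity in the semidefinite order, and it preserves the value on $[1,2]$. Hence it maps $\mathcal W$ into $\mathcal W$ and $\mathcal V$ into $\mathcal V$.

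**Lemma 3.** *Let $Y(\xi)$ be a Euclidean vector and $T(\xi)$ a linear map acting on it, both of norm at most one. Let $\bar Y$ and $\bar T$ be the averages over $i,t$ of $Y(\xi_{i,t})-\mathbb EY(\xi_{i,t})$ and $T(\xi_{i,t})-\mathbb ET(\xi_{i,t})$. Then*
$$\mathbb E\|\bar Y\|^2\lesssim\frac\tau{Nn},\qquad\mathbb E\|\bar T\bar Y\|^2+\mathbb E\|\bar Y\|^4\lesssim\Big(\frac\tau{Nn}\Big)^2.$$

*Proof.* Define the distance between two sample indices as their time difference within a client, and as infinity across clients. Two centered terms at distance $g$ have expected inner product $O(2^{-g/\tau})$. Summing gives the first bound.

Expand $\mathbb E\|\bar T\bar Y\|^2$ over quadruples of indices. For each quadruple, let $g$ be the largest distance from one index to the other three. Three applications of the mixing bound let us replace the sample at that index by an independent copy, at total-variation cost $O(2^{-g/\tau})$. After this replacement the term has mean zero. So its original mean is $O(2^{-g/\tau})$.

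If $g\le x$, every index has another within distance $x$. A graph on four vertices with no isolated vertex contains a perfect matching or a spanning star. In both cases the indices split into two pairs, each at distance at most $2x$. There are at most $3(Nn)^2(4x+1)^2$ such quadruples.

The sum over all quadruples is thus $\lesssim(Nn)^2\sum_{s\ge0}2^{-s}(s+1)^2\tau^2\lesssim(Nn\tau)^2$. Divide by $(Nn)^4$. The fourth-moment bound is the case $T=Y^\top$. ∎

### B.2 Proof of Lemma 1

By (B.1), each $a_j$ lies in $[2^{-J},16]$. Sending the scales therefore takes $O(J\log J)$ bits. Randomized rounding is unbiased, and $\operatorname{Var}Z_c\le\min\{1,y_c\}$.

The Shannon code has length at most one plus the sum of the coordinates' negative base-two log-probabilities. Consider a coordinate $c$ at level $j$.

- The value zero costs at most $2\alpha_c$, and $\mathbb E[2\alpha_c]\le\min\{1,2w_j\}$.
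- A nonzero value has probability $\bar y_c=\min\{1,y_c\}$. In that case $U_c\le\bar y_c$ and $|Z_c|\le y_c+1$.

So the expected cost of level $j$ is $\lesssim\Gamma_j$, where
$$\Gamma_j=\sum_{c\text{ at level }j}\Big[\min\{1,w_j\}+\log(1+y_c)+\bar y_c\log_+(\bar y_c/w_j)\Big].$$
By (B.1) and Cauchy–Schwarz, $\|X_{[j]}\|_1\le10\sqrt D\,s_j$. Hence, at level $j$,
$$\sum_cy_c\le10D2^jw_j=\frac{10Ds_j}p,\qquad\sum_cy_c^2\le\frac{Da_j^2}{p^2}.\tag{B.2}$$

**First bound.** Jensen's inequality and (B.2) give
$$\Gamma_j\lesssim D2^j\big[\log(1+w_j)+w_j\log_+(1/w_j)\big]\lesssim D2^j\min\{w_j^{1/3},w_j^{5/6}\}.$$
Since $w_j\le2^{-3j/2}/p$, splitting the sum at $2^j=p^{-2/3}$ yields
$$\sum_j\Gamma_j\lesssim D\sum_j\min\{2^{j/2}p^{-1/3},\,2^{-j/4}p^{-5/6}\}\lesssim Dp^{-2/3}.$$

**Second bound.** Let $\Lambda_j=2^ja_j^2/s_j^2=\max\{1,4^ja_j^2\}$. Using $\log_+x\le\log\Lambda_j+x/\Lambda_j$ and (B.2),
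$$\Gamma_j\lesssim\frac{Ds_j}p(1+\log\Lambda_j)+\frac{Da_j^2}{p^2w_j\Lambda_j}=\frac{Ds_j}p(2+\log\Lambda_j)\lesssim\frac Dp2^{-j/2}\log(1+2^ja_j).$$
Thus $\sum_j\Gamma_j\lesssim D\widehat\Psi/p$.

By the choice of $p$, one of the two bounds equals $Dk$. This proves the length claim. Since $\min\{1,y\}\lesssim\log(1+y)$, we also obtain
$$\mathbb E\|Q_k(X)-X\|^2\lesssim\frac{p^2}D\sum_j\Gamma_j\lesssim p^2k=\min\{\widehat\Psi^2/k,\ k^{-2}\}.$$
Finally, $a_j\le2\|X_{[j]}\|_2+2^{-J}$ implies $\widehat\Psi\le2\Psi(X)+4\cdot2^{-J/2}$. ∎

### B.3 Proof of Proposition 2

We have $\sum_rk_r\le2k$ and $RJ\log J\lesssim\log^2(eNn)$. By Lemma 1, each client sends $\lesssim Dk+\log^2(eNn)$ bits in expectation. This is at most $b$ when $C_0$ and $C_1$ are large enough.

The functional $\Psi$ is subadditive, and it satisfies
$$\Psi(X)^2\lesssim\|X\|,\qquad\Psi(X)\le\sum_{j\le J}2^{j/2}\|X_{[j]}\|_2.\tag{B.3}$$
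For the first inequality, use $\log(1+x)\lesssim\min\{x,x^{1/4}\}$ and split the sum at $2^j=1/\|X\|$.

Put $\nu=\tau\log^2(eNn)/n$. Let $Y$ be either $W_i-\mathbb EW_i$ or $\bar W-\mathbb E\bar W$. Lemma 3 and (B.1) give $\mathbb E\|Y_{[j]}\|_2^2\lesssim2^{-j}\tau/n$. The second inequality in (B.3) then gives $\mathbb E\Psi(Y)^2\lesssim\nu$.

Let $\delta_r^2=\mathbb E\|V^r-\Pi_J\bar W\|^2$. The residual of client $i$ in round $r$ is
$$X_i^r=\Pi_J\big[(W_i-\mathbb EW_i)+(\mathbb EW_i-\mathbb E\bar W)+(\mathbb E\bar W-\bar W)\big]+(\Pi_J\bar W-V^{r-1}).$$
Apply the noise bound to the first and third terms, and the first inequality in (B.3) to the others. This gives
$$\frac1N\sum_i\mathbb E\Psi(X_i^r)^2\lesssim\nu+\zeta+\delta_{r-1}.$$

Given the data and the earlier rounds, the quantization errors are independent and centered. The vector projected in round $r$ has conditional mean $\Pi_J\bar W$, which belongs to the closed convex set $\mathcal W\cap\mathcal H_J$. Projection cannot increase the distance to this point.

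Put $q=1/(Nk)$ and note that $2^{-J}\le\nu$. Lemma 1 gives $\delta_1^2\lesssim4^{R-1}Nq^2$. For $r\ge2$ it gives
$$\delta_r^2\lesssim\frac{\min\{1/k_r,\ \nu+\zeta+\delta_{r-1}\}}{Nk_r}\le4^{R-r}q\big(\delta_{r-1}+\min\{\zeta,1/k\}+\nu\big).$$

Let $\varepsilon^2=q(q+\min\{\zeta,1/k\}+\nu)$, so that $q\le\varepsilon\lesssim\varepsilon_b$. Set $u_0=N$ and $u_r=\max\{1,\delta_r/\varepsilon\}$ for $r\ge1$. Then $u_r^2\le C4^{R-r}u_{r-1}$ for a universal $C\ge1$. Taking logarithms and iterating,
$$\log u_R\le2^{-R}\log N+\sum_{s\ge0}2^{-s-1}\log(C4^s)\lesssim1.$$
Hence $\delta_R\lesssim\varepsilon_b$. ∎

## Appendix C: Proof of Theorem 1

Let $\mathcal E$ be the event $\{\bar W\in\mathcal V\}$. It occurs whenever both $\Sigma_{\bar W}$ and $\Sigma'_{\bar W}$ are within $\lambda/(4t_\star)$ of their common mean $\Sigma_\phi$ in Frobenius norm. The fourth-moment bound of Lemma 3 gives
$$\mathbb P(\mathcal E^c)^{1/2}\lesssim\frac{t_\star^2\,\tau}{\lambda^2Nn}.$$
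By (A.4), $|\hat\theta-\theta^\star|\le12H^{3/2}\lambda^{-1/2}$ always holds. Therefore
$$\big(\mathbb E[|\hat\theta-\theta^\star|^2\mathbf 1_{\mathcal E^c}]\big)^{1/2}\lesssim\frac{L\tau\log^2(eNn)}{\lambda Nn}.\tag{C.1}$$

On $\mathcal E$, we have $\theta(\bar W)-\theta^\star=-A_{\bar W}^{-1}\bar e$. The resolvent identity gives
$$\hat\theta-\theta^\star=-\bar A^{-1}\bar e+A_{\bar W}^{-1}(A_{\bar W}-\bar A)\bar A^{-1}\bar e+\big(\theta(\widehat W)-\theta(\bar W)\big).$$
We bound the root mean square of each term on $\mathcal E$.

1. In the norm $|\cdot|_{\Sigma_\phi}$, the first term contributes at most $\sigma/\sqrt{Nn}$, by (3.2).
2. By (A.4), $|\bar A^{-1}h(\theta^\star;\xi)|\lesssim H^{5/2}\lambda^{-3/2}$ for every $\xi$. Both $\bar e$ and $A_{\bar W}-\bar A$ are centered pooled averages. Lemma 3 and (A.4) bound the second term by a constant times $L\tau/(\lambda Nn)$. Lemma 3 also gives $\sigma\lesssim L\sqrt\tau$.
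3. On $\mathcal E$, the point $\Pi_J\bar W$ lies in $\mathcal V\cap\mathcal H_J$. Hence $\|\widehat W-\bar W\|\le\|V^R-\Pi_J\bar W\|+O(1/(Nn))$. Propositions 1 and 2 bound the third term by a constant times $L(\varepsilon_b+1/(Nn))$.

Since $|\cdot|_{\Sigma_\phi}\le|\cdot|$, Minkowski's inequality combines these bounds with (C.1) to give the theorem. ∎

## Appendix D: Proof of Theorem 2

### D.1 The Hard Instances

Fix an integer $1\le M\le4\sqrt{Nn}$ and put $a=1/(4HM)$. The condition on $K$ gives $\iota\le a$.

The states are pairs $(t,z)$, with type $t\in\{0,1,2\}$ and sign $z\in\{\pm1\}$. In the table, $z'$ is a fresh uniform sign.

| State | Next state | Reward | $\sqrt2\,\phi$ |
|---|---|---|---|
| $(0,z)$ | $(0,z')$ | $a(1+z)/2$ | $(1,z,0)$ |
| $(1,z)$ | $(2,z')$ | $0$ | $(0,z,0)$ |
| $(2,z)$ | $(1,z)$ | drawn from $\nu_v$ | $(0,0,z)$ |

For $v\in[-1,1]^M$, the reward law is
$$\nu_v=\sum_{l=1}^M\Big(\frac{1+v_l}{2M}\,\delta_{(2l-1)/(2M)}+\frac{1-v_l}{2M}\,\delta_{l/M}\Big).$$
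The uniform distribution is stationary, and $\Sigma_\phi=\operatorname{diag}(\frac16,\frac13,\frac16)$.

Client $i$ has parameter $v_i$ and draws independent samples. The pooled law then has parameter $\bar v=N^{-1}\sum_iv_i$. Any two laws $\nu_v$ have distribution functions within $1/M$ of each other. Type 2 has probability $\frac13$, and $\|\chi\chi^\top\|_F\le3$. So the heterogeneity is at most $1/M$.

**Lemma 4.** *The projected fixed points $\eta^v$ satisfy*
$$\ell_{2,\mu}^2(\eta^v,\eta^{v'})\ge\frac{\gamma^2\|v-v'\|_2^2}{768H^2M^3}.$$

*Proof.* Write $\theta^\star=\sqrt2\,(m_0,m_1,m_2)$ and $\eta_0=\upsilon+m_0$. The three components of $\mathbb Eh(\theta^\star;\xi)=0$ read
$$\eta_0=\tfrac12(G_0+G_a)\eta_0,\qquad m_1=\tfrac14(G_a-G_0)\eta_0,\qquad m_2=\int G_\omega m_1\,\nu_v(d\omega).$$
Only $m_2$ depends on $v$.

The categorical projection moves mass by at most $\iota\le a$, and $2a+2\gamma Ha=2Ha$. So $G_0$ and $G_a$ preserve the set of probability laws on $[0,2Ha]$. By contraction, $\eta_0$ is such a law. Thus $m_1$ is supported on $[0,2Ha]$, has mass zero, and has first moment $a/4$.

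It follows that $G_\omega m_1$ has mass zero and first moment $\gamma a/4$. It is supported on $[\omega-a,\omega-a+2Ha]$, an interval of length $1/(2M)$. Its cumulative function vanishes outside this interval and has integral $-\gamma a/4$. By Cauchy–Schwarz,
$$|G_\omega m_1|^2\ge2M(\gamma a/4)^2=\frac{\gamma^2}{128H^2M}.$$

For distinct atoms $\omega$ of $\nu_v$, these intervals have disjoint interiors, so the cumulative functions are orthogonal. The mass vectors of $\nu_v$ and $\nu_{v'}$ are at squared distance $\|v-v'\|_2^2/(2M^2)$. Multiplying by the probability $\frac13$ of type 2 completes the proof. ∎

Given an output $\hat\eta$, let $\hat v\in[-1,1]^M$ minimize $\ell_{2,\mu}(\hat\eta,\eta^{\hat v})$. The triangle inequality and Lemma 4 give
$$\ell_{2,\mu}^2(\hat\eta,\eta^{\bar v})\gtrsim\frac{\gamma^2}{H^2}\cdot\frac{\|\hat v-\bar v\|_2^2}{M^3}.\tag{D.1}$$

### D.2 Information in a Transcript

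The next lemma is a version of the argument of Barnes et al. (2020) for expected length.

**Lemma 5.** *Let $v_1,\dots,v_N\in\{\pm1\}^M$ have mutually independent coordinates, with $\mathbb Ev_i=p\in(-1,1)^M$. Let $Y$ be the transcript of a deterministic protocol in which client $i$ has input $v_i$. Then*
$$\mathbb E\Big\|\sum_i(\mathbb E[v_i\mid Y]-p)\Big\|_2^2\le2\,\mathbb E\operatorname{length}(Y).$$

*Proof.* The inputs consistent with a partial transcript form a product set. The clients therefore remain conditionally independent, and each bit changes only the speaker's conditional mean. So the martingales $\mathbb E[v_i\mid Y_{\le t}]-p$ are mutually orthogonal. The left side equals $\sum_{i,l}\mathbb E(\mathbb E[v_{il}\mid Y]-p_l)^2$.

By Pinsker's inequality, this is at most $2\sum_{i,l}I(v_{il};Y)$, with information measured in nats. By independence, the sum of mutual informations is at most the entropy of $Y$. Transcripts form a prefix-free set, so this entropy is at most the expected length. ∎

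To apply the lemma, generate each client's data from $v_i$ and an independent seed. Condition on all seeds and on the protocol's randomness. The protocol then becomes deterministic, with inputs $v_i$.

### D.3 The Three Terms

It suffices to bound $\mathfrak R$ below by a multiple of each term separately.

**Sampling.** Take identical clients with $M=1$ and $v=0$. Replace the type-0 reward by an independent $\mathrm{Bernoulli}(q)$ variable, where $q\in\{\frac12,\frac12+\frac1{4\sqrt{Nn}}\}$. Now $\eta_0=\mathbb E\,G_\omega\eta_0$, so $\eta_0$ has mean $qH$.

By Cauchy–Schwarz on $[0,H]$, the two targets are at squared distance at least $H/(48Nn)$. The divergence of the second law of the full data from the first is at most $\frac14$, so their total-variation distance is below $\frac12$. The two-point testing bound gives $\mathfrak R\gtrsim1/(Nn)$.

**Total bits.** If $Nb>\sqrt{Nn}$, the term $(Nb)^{-2}$ is dominated by the sampling term. Otherwise take $M=\lceil3Nb\rceil\le4\sqrt{Nn}$, and give every client the same uniform $v\in\{\pm1\}^M$.

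Treat all clients as a single party in Lemma 5. This gives
$$\mathbb E\|\hat v-v\|_2^2\ge M-2Nb\ge M/3.$$
By (D.1), $\mathfrak R\gtrsim\gamma^2H^{-2}(Nb)^{-2}$.

**Heterogeneity.** Let $\zeta>0$ and $M=\lceil\max\{1/\zeta,200b\}\rceil$. The desired term is of order $1/(MNb)$. If $M>Nb$, it is dominated by $(Nb)^{-2}$. If $\sqrt{Nn}<M\le Nb$, it is dominated by $1/(Nn)$. So assume $M\le\min\{Nb,\sqrt{Nn}\}$.

Draw the coordinates of $p$ independently from the density $2\cos^2(\pi x)$ on $[-\frac12,\frac12]$. Given $p$, draw the $v_i$ as in Lemma 5. Every resulting instance has heterogeneity at most $\zeta$.

Condition on the seeds and the protocol's randomness. The transcript then takes finitely many values, with probabilities that are polynomials in $p$. Its score in $p_l$ is
$$\frac{\sum_i(\mathbb E_p[v_{il}\mid Y]-p_l)}{1-p_l^2}.$$
By Lemma 5, its Fisher information matrix satisfies $\operatorname{Tr}\mathcal I(p)\le4\,\mathbb E_p\operatorname{length}(Y)$.

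We use the van Trees inequality (Gill & Levit, 1995). Consider a smooth model and a smooth product prior on a box that vanishes on the boundary and has Fisher information $\mathcal I_0$ per coordinate. Then every estimator satisfies $\mathbb E(\hat p_l-p_l)^2\ge(\mathbb E\,\mathcal I_{ll}(p)+\mathcal I_0)^{-1}$. Here $\mathcal I_0=4\pi^2$.

Sum over $l$ using Cauchy–Schwarz, and average over the seeds using Jensen's inequality. Since $M\le Nb$,
$$\mathbb E\|\hat v-p\|_2^2\ge\frac{M^2}{4Nb+4\pi^2M}\ge\frac{M^2}{44Nb}.$$
Since $M\ge200b$, we also have $\mathbb E\|\bar v-p\|_2^2\le M/N\le M^2/(200Nb)$. Therefore
$$\mathbb E\|\hat v-\bar v\|_2^2\ge\tfrac12\mathbb E\|\hat v-p\|_2^2-\mathbb E\|\bar v-p\|_2^2\ge\frac{M^2}{200Nb}.$$
By (D.1), $\mathfrak R\gtrsim\gamma^2H^{-2}/(MNb)$, as required.

**Irreducibility.** Modify each chain so that, with probability $\epsilon>0$, the next state is drawn uniformly. This preserves stationarity, $\Sigma_\phi$, the heterogeneity bound and all the information bounds above. The coefficients of the fixed-point equation change by $O(\epsilon)$. By (A.4), the targets converge to the original ones as $\epsilon\to0$, uniformly over the reward laws. The three lower bounds therefore hold for all sufficiently small $\epsilon>0$, after halving their constants. ∎
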